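\documentclass[11pt]{amsart}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}

\title{A Sign Count for Stably Unactivated Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A randomly initialized ReLU neural network may contain neurons that output zero on every input and continue to do so under all small changes of the parameters. For symmetric initializations, with input dimension $n_0$ and a first hidden layer of width $n_0+1$, Brownlowe, Cornwell, Montes, Quijano, Stulman and Zhang showed that a neuron of the second hidden layer has this property with probability $\frac{2^{n_0}+1}{4^{n_0+1}}$. We give a short, elementary proof in which this fraction is a count. After one change of coordinates, the property is decided by $2n_0+2$ signs. All $4^{n_0+1}$ sign patterns are equally likely, and exactly $2^{n_0}+1$ of them are favorable.
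\end{abstract}

\maketitle

\section{Introduction and Main Results}\label{sec:intro}

A fully-connected ReLU network with architecture $(n_0,n_1,\ldots,n_L)$ computes a function $\R^{n_0}\to\R^{n_L}$ by alternating affine maps with the activation $\sigma(x)=\max\{0,x\}$. One of its neurons is \emph{stably unactivated} when its output vanishes identically, both at the given weights and biases and at all nearby ones (Definition \ref{defn:stable}).

Grigsby, Lindsey, Meyerhoff and Wu showed that such a neuron keeps the functional dimension of a network below their general upper bound \cite[Theorem 7.3]{GLMW}. They also noted that a neuron of the second layer is stably unactivated whenever its $n_1$ weights and its bias are all negative, an event of probability $2^{-n_1-1}$ under a symmetric initialization \cite[Lemma 7.4]{GLMW}. For $n_1\le n_0+1$, the exact probability was then found by Brownlowe, Cornwell, Montes, Quijano, Stulman and Zhang \cite[Theorems 1.1 and 1.2]{BCMQSZ}. The purpose of this article is to give a simpler proof of their main result, Theorem \ref{thm:main} below. Its easier companion is included for completeness.

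\begin{theorem}\label{thm:small}
Suppose that the weights and biases of a ReLU network with architecture $(n_0,n_1,\ldots,n_L)$ are independent, and that each has a continuous distribution symmetric about $0$. If $n_1\le n_0$, then each neuron of the second layer is stably unactivated with probability
\[\frac{1}{2^{n_1+1}}.\]
\end{theorem}

\begin{theorem}\label{thm:main}
Let the weights and biases be as in Theorem \ref{thm:small}. If $n_1=n_0+1$, then each neuron of the second layer is stably unactivated with probability
\[\frac{2^{n_0}+1}{4^{n_0+1}}.\]
\end{theorem}

\begin{remark}
Here ``continuous'' means only that there are no atoms. Continuity is a standing assumption in \cite[\S3.2]{BCMQSZ}, and the point mass at $0$ shows that it cannot simply be dropped. That paper also takes the parameters within a layer to be identically distributed, which we do not need.
\end{remark}

The proof of Theorem \ref{thm:main} in \cite{BCMQSZ}, the only earlier one we know of, starts from Zaslavsky's count of the regions of a hyperplane arrangement. It sorts the coorientations of the first-layer arrangement into four families and studies the image of the first layer in each. Three families contribute a correction to $2^{-n_1-1}$, and their contributions contain distribution-dependent terms that cancel in the final sum.

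We instead eliminate one of the $n_0+1$ pre-activations of the first layer and use the others as coordinates. If the eliminated one is chosen like a pivot in Gaussian elimination, then the problem reduces to whether a \emph{single} ReLU term, plus the bias, is nonpositive on an orthant. The answer can be read from $2n_0+2$ independent fair signs. No hyperplane arrangements or polyhedral geometry are needed, and there is nothing to cancel.

Two ingredients come from earlier work. The intercepts $p_i$ below are those of \cite{BCMQSZ}, and the comparison that selects our pivot is the one behind the partition of hyperplanes in \cite[\S3.1]{BCMQSZ}. Computing a distribution-free probability by reflecting variables and counting sign patterns is a classical device, as in Wendel's theorem \cite{Wendel}; sign symmetry is applied to dead neurons in \cite{RisterRubin, GLMW, BCMQSZ}. What we add is the elimination and the resulting criterion, Lemma \ref{lem:key}. No result of these papers is assumed.

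Section \ref{sec:prelim} fixes notation, and Section \ref{sec:signs} introduces the coordinates and the signs. Both theorems are proved in Section \ref{sec:main}, apart from Lemma \ref{lem:key}, whose proof occupies Section \ref{sec:key}.

\section{Notation and Background}\label{sec:prelim}

Let $\Omega$ be the Euclidean space of all parameters $\theta$, that is, of all weights and biases of the network. Let $M=(W_1\,|\,{\bf b}_1)$ be the $n_1\times(n_0+1)$ matrix formed by the weights and biases of the first layer. Fix a neuron of the second layer, with weights $w_1,\ldots,w_{n_1}$ and bias $b$. Its output at ${\bf x}\in\R^{n_0}$ is $\sigma(f^\theta({\bf x}))$, where
\[
f^\theta({\bf x})=b+\sum_{i=1}^{n_1}w_i\,\sigma(y_i),
\qquad
{\bf y}=M\begin{pmatrix}{\bf x}\\ 1\end{pmatrix}.
\]

\begin{defn}[{cf.\ \cite[Definition 2.11]{BCMQSZ}}]\label{defn:stable}
The neuron is \textbf{unactivated} at $\theta$ if $f^\theta\le0$ on all of $\R^{n_0}$. It is \textbf{stably unactivated} at $\theta$ if it is unactivated throughout some neighborhood of $\theta$ in $\Omega$.
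\end{defn}

By independence and symmetry, negating any fixed set of coordinates of $\theta$ preserves its distribution. By independence and continuity, every square submatrix of $M$ is almost surely invertible. The latter follows by induction on the size, since a determinant is an affine function of its first entry, with a smaller determinant as the slope.

\section{A supporting lemma on signs}\label{sec:signs}

In this section $n_1=n_0+1$, so that $M$ is square.

\subsection{A change of coordinates}
Call $\theta$ \textbf{regular} if $M$ is invertible, the last row of $M^{-1}$ has no zero entry, and, when that row is written as $(1/p_1,\ldots,1/p_{n_1})$, the numbers
\begin{equation}\label{eq:sizes}
|b|,\ |w_1p_1|,\ \ldots,\ |w_{n_1}p_{n_1}|
\end{equation}
are nonzero and distinct. The regular parameters form an open set. This set has probability $1$: the entries of $M^{-1}$ are, up to sign, ratios of minors of $M$, and given $M$ the numbers \eqref{eq:sizes} are independent and have no atoms.

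Let $\theta$ be regular. A vector ${\bf y}$ arises from some input exactly when the last coordinate of $M^{-1}{\bf y}$ is $1$, that is, when $\sum_i y_i/p_i=1$. Define the \textbf{pivot} to be the index $k$ for which $|w_kp_k|$ is smallest. From now on $j$ ranges over the other $n_0$ indices. Solving for $y_k$ gives
\[
y_k=p_k+\sum_j\alpha_jy_j,\qquad\text{where }\alpha_j=-p_k/p_j,
\]
and the remaining coordinates $z_j=y_j$ are free. Hence the neuron is unactivated if and only if $g({\bf z})\le0$ for all ${\bf z}\in\R^{n_0}$, where
\begin{equation}\label{eq:g}
g({\bf z})=h({\bf z})+\sum_jw_j\,\sigma(z_j),
\qquad
h({\bf z})=b+w_k\,\sigma\Big(p_k+\sum_j\alpha_jz_j\Big).
\end{equation}
The choice of pivot says precisely that
\begin{equation}\label{eq:pivot}
|w_k\alpha_j|<|w_j|\qquad\text{for every }j.
\end{equation}

\subsection{The sign vector}
For regular $\theta$, put
\[
s=\sign(w_kb),\qquad t=\sign h({\bf 0}),\qquad u_j=\sign(w_k\alpha_j),\qquad v_j=\sign w_j.
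\]
None of these is zero; for $t$, note that $h({\bf 0})$ equals $b$ or $b+w_kp_k$. Listing the indices $j$ in increasing order, we obtain the \textbf{sign vector}
\[
S(\theta)=(s,t,{\bf u},{\bf v})\in\{+,-\}^{2n_0+2}.
\]

\begin{lem}\label{lem:uniform}
The $4^{n_0+1}$ values of the sign vector are equally likely.
\end{lem}

\begin{proof}
Condition on the value of the pivot $k$, and consider the following operations.
\begin{itemize}
\item Negating $b$ reverses $s$.
\item Negating both $b$ and $w_k$ replaces $h$ by $-h$, so it reverses $t$ and fixes $s$.
\item Negating row $j$ of $M$ negates column $j$ of $M^{-1}$, hence $p_j$ and no other $p_i$. So it reverses $u_j$ and no other sign.
\item Negating $w_j$ reverses $v_j$ and no other sign.
\end{itemize}
These operations leave the numbers \eqref{eq:sizes} unchanged, so they preserve regularity, the pivot, and the conditional distribution of $\theta$. Thus each entry of $S$ is reversed by a distribution-preserving involution that fixes all earlier entries. Each entry is therefore a fair sign given the earlier ones.
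\end{proof}

\section{Proof of the Main Results}\label{sec:main}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:small}}]
Almost surely $b,w_1,\ldots,w_{n_1}$ are nonzero and $W_1$ has rank $n_1$, so that ${\bf y}$ ranges over all of $\R^{n_1}$. If the neuron is unactivated, then taking ${\bf y}={\bf 0}$ gives $b<0$, and taking ${\bf y}$ far out on the positive $i$th axis gives $w_i<0$. Conversely, these $n_1+1$ inequalities define an open set of parameters on which the neuron is unactivated. That set has probability $2^{-n_1-1}$.
\end{proof}

For $n_1=n_0+1$ we use the following criterion, which is proved in Section \ref{sec:key}.

\begin{lem}\label{lem:key}
At a regular parameter, the neuron is unactivated if and only if both of the following hold:
\begin{itemize}
\item[(a)] $t=-$, and $v_j=-$ for every $j$;
\item[(b)] $s=+$, or $u_j=+$ for every $j$.
\end{itemize}
\end{lem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
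On the open set of regular parameters the pivot is locally constant. So is $S$, whose entries are then signs of nonvanishing continuous functions. By Lemma \ref{lem:key}, a neuron that is unactivated at a regular parameter is therefore stably unactivated there. It remains to find the probability of (a) and (b).

Condition (a) determines $t$ and ${\bf v}$. Condition (b) allows all $2^{n_0}$ choices of ${\bf u}$ when $s=+$, and one choice when $s=-$. By Lemma \ref{lem:uniform}, the probability is
\[
\frac{2^{n_0}+1}{4^{n_0+1}}.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:key}}\label{sec:key}

We must decide when the function $g$ in \eqref{eq:g} is nonpositive. As a function of $z_j$ alone, $h$ is continuous and piecewise linear, with slopes $0$ and $w_k\alpha_j$. Write ${\bf e}_j$ for the unit vector in the direction of $z_j$.

\subsection{Reduction to an orthant}
Condition (a) is necessary. Indeed, $g({\bf 0})=h({\bf 0})$, and if some $w_j>0$, then \eqref{eq:pivot} gives
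\[
g(r{\bf e}_j)\ge h({\bf 0})+\big(w_j-|w_k\alpha_j|\big)r\longrightarrow+\infty\qquad\text{as }r\to+\infty.
\]
So assume (a). Replacing a positive coordinate $z_j$ by $0$ raises the term $w_j\sigma(z_j)$ by $|w_j|z_j$ and lowers $h$ by at most $|w_k\alpha_j|z_j$. By \eqref{eq:pivot}, this increases $g$. It is therefore enough to test $g$ on the orthant $Q=(-\infty,0]^{n_0}$, where $g=h$. We must show that $h\le0$ on $Q$ if and only if (b) holds.

\subsection{One ReLU term on an orthant}
Recall that $h({\bf 0})<0$ by (a). If $s=+$, then $b$ and $w_k$ have the same sign, so $h$ has constant sign and is negative everywhere. If $u_j=+$ for every $j$, then $h$ is nondecreasing in each coordinate, so $h\le h({\bf 0})<0$ on $Q$.

If (b) fails, then $w_kb<0$ and $w_k\alpha_j<0$ for some $j$. Let $r\to+\infty$ in
\[
h(-r{\bf e}_j)=b+w_k\,\sigma(p_k-r\alpha_j).
\]
When $w_k>0$ we have $\alpha_j<0$, and the limit is $+\infty$. When $w_k<0$ we have $\alpha_j>0$, and the limit is $b>0$. Either way $h$ is positive somewhere on $Q$, and Lemma \ref{lem:key} follows. \qed

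\begin{remark}
The two summands of $2^{n_0}+1$ now have a direct meaning. The $2^{n_0}$ favorable patterns with $s=+$ make up the event of \cite[Lemma 7.4]{GLMW}, in which the bias and all weights of the neuron are negative. The one favorable pattern with $s=-$ accounts for all three cases of \cite[\S5]{BCMQSZ} at once.
\end{remark}

\begin{thebibliography}{GLMW22}

\bibitem[BCM{\textsuperscript{+}}24]{BCMQSZ}
N.~Brownlowe, C.~R.~Cornwell, E.~Montes, G.~Quijano, G.~Stulman, and N.~Zhang,
\emph{Stably unactivated neurons in ReLU neural networks},
arXiv:2412.06829 (2024).

\bibitem[GLMW22]{GLMW}
J.~E.~Grigsby, K.~Lindsey, R.~Meyerhoff, and C.~Wu,
\emph{Functional dimension of feedforward ReLU neural networks},
arXiv:2209.04036 (2022).

\bibitem[RR20]{RisterRubin}
B.~Rister and D.~L.~Rubin,
\emph{Probabilistic bounds on neuron death in deep rectifier networks},
arXiv:2007.06192 (2020).

\bibitem[Wen62]{Wendel}
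J.~G.~Wendel,
\emph{A problem in geometric probability},
Math. Scand. \textbf{11} (1962), 109--111.

\end{thebibliography}

\end{document}
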